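# An Elementary Proof of the Inapproximability of L₀-Penalized Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goldberg and Eckstein showed that the minimum of classification error plus an $L_0$ penalty cannot be approximated within any constant factor unless $\mathcal P=\mathcal{NP}$. They also ruled out the factor $2^{\log^{0.5-\epsilon}M}$, for $M$ observations, unless $\mathcal{NP}$ has quasipolynomial-time algorithms. Their proof imports its gap from the theory of probabilistically checkable proofs. We give a short deterministic reduction directly from exact cover, which uses no earlier inapproximability result. The gap comes from a simple fact: a probability distribution on the integers whose mean is not an integer has at least two atoms. The same proof gives the exponent $1-\epsilon$ and allows penalties that grow with $M$.

## 1 Introduction

Suppose that $M$ observations have labels $y\in\{-1,1\}^M$, and that the votes of $U$ base classifiers on these observations form a matrix $H\in\{-1,0,1\}^{M\times U}$. A weighted voting classifier is given by a vector $\lambda\in\mathbb R^U_+$. One would like it to make few errors while keeping small the number $\|\lambda\|_0$ of nonzero weights. Goldberg and Eckstein [7] combine these aims in the *sparse minimum disagreement hyperplane* problem (SMDH). Our subject is their inapproximability theorem for this problem [7, Theorems 3.7 and 3.8].

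Their proof reduces from the unpenalized problem, and their later paper [8] extends this reduction to a wider range of penalties. For the hardness of the unpenalized problem, they rely on Höffgen, Simon and Van Horn [10] and on Arora, Babai, Stern and Sweedyk [2]. Amaldi and Kann [1] give related bounds with exponent $1-\epsilon$. A complete proof along these lines must include the construction of probabilistically checkable proofs (PCPs) or multiprover proof systems.

More direct reductions have recently been found for a related problem, that of finding the sparsest nonzero vector in a real subspace. Bhattiprolu, Guruswami, Lee and Ren [5] create a constant gap with a coding gadget and enlarge it by tensor products, building on Austrin and Khot [3]. Over the reals, their reduction is randomized and needs Littlewood–Offord estimates and a chaining argument. Hair and Sahai [9] obtain a nearly linear factor deterministically, through a much longer argument involving arithmetization and low-degree testing. Bhattiprolu [4] uses random subsampled linear forms to test closeness to the hypercube by an analytic measure of sparsity.

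We follow the outline of [5], but exploit the nonnegativity of the weights. It lets us convert nonintegrality into support size, after which pairwise independence is enough to create a gap. Section 2 contains the whole proof. Beyond elementary linear algebra, linear programming and probability, it uses only Bertrand's postulate and the $\mathcal{NP}$-completeness of exact cover. Section 3, which is independent, briefly treats the two formulation theorems of [7].

## 2 The sparse minimum disagreement hyperplane problem

### 2.1 Problem formulation

The data enter only through $G=\operatorname{diag}(y)H$, and every matrix with entries in $\{-1,0,1\}$ arises in this way. We call such matrices *ternary*, and write $G_i$ for row $i$ of $G$. Logarithms are to base 2.

> **Sparse Minimum Disagreement Hyperplane (SMDH)**
>
> **Input:** A ternary $M\times U$ matrix $G$ and a penalty $0\le C<M$.
>
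> **Problem:** Minimize $|\{i \mid G_i\lambda<1\}|+C\|\lambda\|_0$ over $\lambda\in\mathbb R^U_+$.

Let $\operatorname{err}(G)$ denote the optimal value for $C=0$. We reduce from the following problem, which Karp [11] proved $\mathcal{NP}$-complete.

> **Exact Cover**
>
> **Input:** A matrix $B\in\{0,1\}^{m\times n}$ with no zero column.
>
> **Problem:** Decide whether $Bx=\mathbf 1$ for some $x\in\{0,1\}^n$.

The reduction passes through the quantity

$$d(E)=\min\{\|z\|_0 \mid Ez=0,\ z\ge0,\ z\ne0\}.$$

We call any such $z$ a *solution* of $E$, and put $d(E)=\infty$ if there is none.

### 2.2 Computational complexity

We first create a constant gap for $d$, then enlarge it, and finally express $d$ as a number of classification errors.

The first lemma provides a small family of integer linear forms that detects every nonintegral vector. It is a variant of Thorup's distinguisher [13], applied in $\mathbb R/\mathbb Z$; see also Naor and Naor [12]. We prove it by the isolation argument of Valiant and Vazirani [14].

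**Lemma 2.1.** *Let $p\ge4n$ be prime and let $\Pi=\{0,\dots,p-1\}\times\{0,\dots,2p-1\}$. For $(a,b)\in\Pi$, define*

$$f_{ab}(x)=\sum_{j=1}^n\left\lfloor\frac{aj+b}{p}\right\rfloor x_j .$$

*If $x\in\mathbb R^n\setminus\mathbb Z^n$, then $f_{ab}(x)\notin\mathbb Z$ for at least $\frac3{64}|\Pi|$ indices $(a,b)$.*

*Proof.* Let $J=\{j\mid x_j\notin\mathbb Z\}$ and $r=\lfloor p/(2|J|)\rfloor$, so that $\theta=r|J|/p$ lies in $[\frac14,\frac12]$. Draw $a$ and $b$ independently and uniformly from $\{0,\dots,p-1\}$, and put

$$X_j=\left\lfloor\frac{aj+b+r}{p}\right\rfloor-\left\lfloor\frac{aj+b}{p}\right\rfloor,\qquad X=\sum_{j\in J}X_j .$$

Then $X_j$ is the indicator of the event $(aj+b)\bmod p\ge p-r$. The residues $(aj+b)\bmod p$ are uniform and pairwise independent, so

$$\Pr[X=1]\ \ge\ \mathbb E[X-X(X-1)]\ \ge\ \theta-\theta^2\ \ge\ \tfrac3{16}.$$

When $X=1$, the sum $\sum_{j=1}^n X_jx_j=f_{a,b+r}(x)-f_{ab}(x)$ has exactly one nonintegral term. Hence $f_{ab}(x)$ or $f_{a,b+r}(x)$ is nonintegral. Each index in $\Pi$ arises from at most two draws, so at least $\frac3{32}p^2=\frac3{64}|\Pi|$ indices give nonintegral values. □

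**Lemma 2.2.** *From an Exact Cover instance $B$, one can compute in polynomial time a ternary matrix $E$ and an integer $s\ge1$ such that $d(E)\le s$ if $B$ has an exact cover, and $d(E)\ge1.03\,s$ otherwise.*

*Proof.* Choose a prime $p$ with $8n\le p\le16n$, and let $q=|\Pi|=2p^2\ge64(n+1)$. The coefficients of $f_{ab}$ lie in $\{0,\dots,n+1\}$, so $f_{ab}$ maps $\{0,1\}^n$ into $\{0,\dots,V\}$, where $V=n(n+1)$. Consider the following equations in nonnegative variables $x_0$, $x=(x_1,\dots,x_n)$ and $z_{abv}$:

$$Bx=x_0\mathbf 1,\qquad \sum_{v=0}^V z_{abv}=x_0,\qquad \sum_{v=0}^V v\,z_{abv}=f_{ab}(x)\qquad\text{for }(a,b)\in\Pi. \tag{1}$$

If $x$ is an exact cover, set $x_0=1$, and let $z_{abv}$ be $1$ for $v=f_{ab}(x)$ and $0$ otherwise. This solution has at most $q+n+1\le\frac{65}{64}q$ nonzero entries.

Now suppose there is no exact cover, and take any solution of (1). Since $x_0=0$ would force all variables to vanish, we may scale so that $x_0=1$. Then $x\notin\mathbb Z^n$, because a nonnegative integer vector with $Bx=\mathbf 1$ is an exact cover. Each block $(z_{abv})_v$ is a probability distribution on the integers with mean $f_{ab}(x)$. It has at least one nonzero entry, and at least two if its mean is nonintegral. By Lemma 2.1, the solution has at least $\frac{67}{64}q\ge1.03\,(q+n+1)$ nonzero entries.

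To make the system ternary, replace each variable by $V$ copies constrained to be equal. Write a term with coefficient $\pm e$, where $1\le e\le V$, as $\pm$ the sum of $e$ distinct copies. This multiplies every support size by $V$, so we take $s=V(q+n+1)$. □

The next step is the standard product-code argument, used for the same purpose in [5, 6].

**Lemma 2.3.** *Let $E$ be a ternary $R\times N$ matrix. For $t\ge1$, let $E^{(t)}$ be the ternary $tRN^{t-1}\times N^t$ matrix expressing that every axis-parallel line of an array indexed by $\{1,\dots,N\}^t$ lies in the kernel of $E$. Then $d(E^{(t)})=d(E)^t$.*

*Proof.* If $z$ is a solution of $E$, then $z^{\otimes t}$ is a solution of $E^{(t)}$ with $\|z\|_0^t$ nonzero entries. Conversely, a solution of $E^{(t)}$ has a nonzero line in the last direction, and this line has at least $d(E)$ nonzero entries. Thus at least $d(E)$ of the slices obtained by fixing the last index are nonzero. For $t>1$, each of these is a solution of $E^{(t-1)}$, and induction completes the proof. □

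To pass to classification errors, we replace each equation by two inequalities with a very small tolerance, and enforce inequalities by repeating them. These devices go back to [1, 2].

**Lemma 2.4.** *Given a ternary $R\times N$ matrix $E$ and an integer $\ell\ge1$, one can construct, in time polynomial in $R$, $N$ and $\ell$, a ternary matrix $G$ such that*

$$\min\{d(E),\ell\}\le\operatorname{err}(G)\le d(E).$$

*Proof.* Let $L=N^2$ and $\lambda=(z_1,\dots,z_N,w_0,\dots,w_L)$. The system $G\lambda\ge\mathbf 1$ consists of one copy of each inequality (2a) and $\ell$ copies of each inequality (2b)–(2d):

$$\begin{aligned}
w_0-z_u&\ge1 && u=1,\dots,N &&\text{(2a)}\\
w_0\pm E_iz&\ge1 && i=1,\dots,R &&\text{(2b)}\\
w_j-\textstyle\sum_{i<j}w_i&\ge1 && j=0,\dots,L &&\text{(2c)}\\
\textstyle\sum_u z_u-\sum_j w_j&\ge1. && &&\text{(2d)}
\end{aligned}$$

Given a solution $z$ of $E$, scale it so that $\sum_uz_u=2^{L+1}$, and set $w_j=2^j$. The only violated rows are those of (2a) with $z_u>0$. This proves the upper bound.

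For the lower bound, suppose $\lambda\ge0$ violates fewer than $\ell$ rows, so that it satisfies (2b)–(2d). Let $T$ be the set of $u$ for which (2a) fails. We must show that $|T|\ge d(E)$.

By (2c), $w_0\ge1$ and the partial sums of $w$ at least double at each step. Hence (2d) gives $\sigma=\sum_uz_u>2^Lw_0$. The point $(z/\sigma,w_0/\sigma)$ is therefore feasible, with value less than $2^{-L}$, for the linear program

$$\min_{z',\eta\,\ge\,0}\Big\{\eta \;\Big|\; \textstyle\sum_u z'_u=1,\quad -\eta\mathbf 1\le Ez'\le\eta\mathbf 1,\quad z'_u\le\eta\ \text{ for }u\notin T\Big\}.$$

The minimum is attained at a vertex. By Cramer's rule, its value is an integer divided by the determinant of a nonsingular ternary matrix of order $N+1$. This determinant has absolute value at most $(N+1)!\le2^L$, so the minimum must be $0$. The optimal $z'$ is then a solution of $E$ supported in $T$. □

**Theorem 2.5.** *Fix any constant penalty $C\ge0$ or, more generally, any nonnegative penalty $C(M)=O(M^\delta)$ computable in time polynomial in $M$, where $0\le\delta<1$.*

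*(i) Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates SMDH within a constant factor.*

*(ii) For every $0<\epsilon<1$, no polynomial-time algorithm approximates SMDH within $2^{\log^{1-\epsilon}M}$, unless $\mathcal{NP}\subseteq DTIME(n^{\operatorname{poly}(\log n)})$.*

*Proof.* Let $B$ be an Exact Cover instance, let $\nu=m+n$, and let $t\ge1$ be an integer. Take $E$ and $s$ from Lemma 2.2. Apply Lemma 2.4 to $E^{(t)}$ with $\ell=(2s)^t$, obtaining an $M_0\times U$ matrix $G$. By Lemma 2.3, $\operatorname{err}(G)\le s^t$ if $B$ has an exact cover, and $\operatorname{err}(G)\ge1.03^ts^t$ otherwise.

Fix an integer $c\ge1$ with $C(M)\le cM^\delta$ for all $M$. Repeat every row of $G$ exactly $k=(cM_0U)^{\lceil1/(1-\delta)\rceil}$ times. The resulting instance has $M=kM_0$ rows and is constructed in time $\nu^{O(t)}$. Its penalty term is at most $CU\le k^\delta cM_0U\le k$, so $C<M$ and its optimal value satisfies

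$$k\operatorname{err}(G)\ \le\ \mathrm{OPT}\ \le\ k\,(\operatorname{err}(G)+1). \tag{3}$$

Thus $\mathrm{OPT}\le2ks^t$ if $B$ has an exact cover, and $\mathrm{OPT}\ge1.03^tks^t$ otherwise. Any approximation within a factor smaller than $1.03^t/2$ decides which case holds.

For (i), take $t$ to be a sufficiently large constant. For (ii), take $t=\lceil\log\nu\rceil^{\lceil1/\epsilon\rceil}$. Then $\log M=O(t\log\nu)=O(t^{1+\epsilon})$, so

$$\log^{1-\epsilon}M=O(t^{1-\epsilon^2})=o(t).$$

Hence $2^{\log^{1-\epsilon}M}<1.03^t/2$ for all large $\nu$, and Exact Cover is decided in time $\nu^{\operatorname{poly}(\log\nu)}$. □

Part (i) contains Theorem 3.7 of [7]. Part (ii), already with $\epsilon=1/2$, implies Theorem 3.8 of [7].

## 3 The mixed-integer formulation and its relaxation

Goldberg and Eckstein also relate SMDH to the mixed-integer program

$$\min\Big\{\textstyle\sum_i\xi_i+C\sum_u\mu_u \;\Big|\; G\lambda+(MK+1)\xi\ge\mathbf 1,\ \ 0\le\lambda\le K\mu,\ \ \xi,\mu\text{ binary}\Big\} \tag{4}$$

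and, for $D>0$, to the soft margin linear program

$$\min\Big\{\textstyle\sum_u\lambda_u+D\sum_i\xi_i \;\Big|\; G\lambda+\xi\ge\mathbf 1,\ \ \lambda,\xi\ge0\Big\}. \tag{5}$$

For completeness, we condense their arguments for these results [7, Theorems 3.1 and 3.4]. We add a check of the upper bounds on the relaxed variables. Write $\varphi(\lambda)=|\{i\mid G_i\lambda\le0\}|+C\|\lambda\|_0$. By scaling, the minimum of $\varphi$ over $\lambda\ge0$ is the SMDH optimum.

**Theorem 3.1.** *Let $K\ge M^{M/2}$.*

*(i) Every optimal solution $(\xi,\mu,\lambda)$ of (4) has value $\varphi(\lambda)=\min\varphi$.*

*(ii) If $C=1/(D(M+1/K))$, then $(\xi,\lambda)$ is optimal for (5) if and only if $(\xi/(MK+1),\lambda/K,\lambda)$ is optimal for the continuous relaxation of (4).*

*Proof.* Let $W$ be ternary with at most $M$ rows. The nonzero coordinates of a vertex of $\{x\ge0\mid Wx\ge\mathbf 1\}$ solve a nonsingular ternary system of order at most $M$, with right-hand side $\mathbf 1$. By Cramer's rule and Hadamard's inequality, the vertex has at most $M$ nonzero coordinates, each at most $K$.

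(i) Every feasible triple has value at least $\varphi(\lambda)$. Conversely, let a minimizer of $\varphi$ have support $\Gamma$, and let $S$ be the set of rows on which it has positive margin. The polyhedron of nonnegative $\lambda'$ supported in $\Gamma$, with $G_i\lambda'\ge1$ for $i\in S$, is nonempty. Any vertex of it satisfies $\lambda'\le K\mathbf 1$ and $G\lambda'\ge-MK\mathbf 1$. Taking $\xi$ and $\mu$ to be the indicators of the complement of $S$ and of $\Gamma$, respectively, gives a feasible triple of value $\min\varphi$.

(ii) Every optimum of the relaxation has $\mu=\lambda/K$. The stated substitution then turns the relaxation into (5), with the objective divided by $D(MK+1)$ and with the added bounds $\lambda_u\le K$ and $\xi_i\le MK+1$. The optimal set of (5) is a nonempty bounded face. Taking $W=[\,G\ \ I\,]$ shows that its vertices, and hence all its points, satisfy the added bounds. The two optimal sets therefore correspond. □

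## 4 Discussion

The proof of Theorem 2.5 simplifies both parts of the earlier argument. The treatment of the penalty, which occupies Lemmas 3.3, 3.5 and 3.6 of [7], becomes the single inequality (3). The imported hardness theorem, together with the proof systems behind it, is replaced by Lemmas 2.1–2.4.

Three of these four lemmas adapt known devices, as indicated above. The step that appears to be new is system (1), which turns a distinguisher over $\mathbb R/\mathbb Z$ into a gap in support size. We do not claim that the resulting factor is best possible. Any stronger hardness result for $d(E)$ on ternary matrices would carry over to SMDH through Lemma 2.4 and (3), at the cost of a factor of two in the gap and a polynomial increase in size.

## References

[1] Edoardo Amaldi and Viggo Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

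[2] Sanjeev Arora, László Babai, Jacques Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54:317–331, 1997.

[3] Per Austrin and Subhash Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 60:6636–6645, 2014.

[4] Vijay Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[5] Vijay Bhattiprolu, Venkatesan Guruswami, Euiwoong Lee, and Xuandi Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, merged version, 2025.

[6] Ilya Dumer, Daniele Micciancio, and Madhu Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 49:22–37, 2003.

[7] Noam Goldberg and Jonathan Eckstein. Tightened $L_0$-relaxation penalties for classification. DIMACS Technical Report 2009-21, 2009.

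[8] Noam Goldberg and Jonathan Eckstein. Sparse weighted voting classifier selection and its linear programming relaxations. *Information Processing Letters*, 112:481–486, 2012.

[9] Isaac M. Hair and Amit Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

[10] Klaus-Uwe Höffgen, Hans U. Simon, and Kevin S. Van Horn. Robust trainability of single neurons. *Journal of Computer and System Sciences*, 50:114–125, 1995.

[11] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[12] Joseph Naor and Moni Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22:838–856, 1993.

[13] Mikkel Thorup. `Sample(x)=(a*x<=t)` is a distinguisher with probability 1/8. arXiv:1411.4982, 2014.

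[14] Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
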